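# A SHORT PROOF OF THE FEDERGRUEN–HECHING THEOREM ON COMBINED PRICING AND INVENTORY CONTROL

Claude

*Autonomous unpublished manuscript*

Federgruen and Heching (1999) proved that base stock list price policies are optimal in a periodic review model with full backlogging, linear order costs, demand that is concave and decreasing in the price, and jointly convex expected inventory costs. We give a short, self-contained proof. One induction settles the finite horizon problem, with arbitrary price changes or with markdowns only, and needs neither their growth assumption nor their higher moment assumptions. For stationary data, the monotone limit of the same recursion solves the discounted problem. It also solves the average profit problem, for continuous prices and inventories, provided expected demand is positive at the lowest admissible price (under markdowns, at the price adopted).

*Subject classifications:* Inventory/production: stochastic models. Marketing: pricing.

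---

This paper concerns a firm that controls both the supply of an item and, through its price, the demand for it. The basic structure theorem for such a firm is due to Federgruen and Heching (1999), henceforth FH. When inventory is below a base stock level, the firm should order up to that level and charge a list price. Otherwise it should not order, and it should offer a discount that grows with the inventory.

We reprove the finite horizon theorem in full (their Theorems 1 and 2 and, for markdowns, 3 and 4), together with its discounted infinite horizon version (Theorems 5 and 6). We also prove the average profit version (Theorems 7 and 8), with two differences. We keep prices and inventories continuous where FH pass to a grid, and we explicitly exclude a degenerate case of zero demand. Their algorithms and extensions are not treated.

The proof rests on three observations.

(i) Measure performance by *regret*, the shortfall from the best one-period margin. Future regret is nonnegative and nondecreasing in the inventory, and demand can only lower the inventory. Its expectation therefore has a bounded integrand, and no growth or moment estimates are needed.

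(ii) With inventory $x$ and a cap $q$ on the price, an optimal decision is $(\max\{x,S(q)\},\min\{q,P(x)\})$. One exchange inequality carries the induction, and its two equality cases show that $S$ and $P$ are monotone. Markdowns need no separate analysis.

(iii) With stationary data and arbitrary price changes, a two-line convexity bound shows that total regret is finite even without discounting, unless demand vanishes identically. The average profit problem is then solved by the discounted argument with the discount factor set to one.

Joint pricing and inventory models go back to Whitin (1955). Zabel (1972) and Thowsen (1975) treated special multiperiod cases, and Porteus (1990) named the policy. FH combine inductions on concavity, polynomial growth and submodularity with a monotone selection theorem. They add a case analysis for markdowns, results of Bertsekas and Shreve (1978) for the discounted problem, and renewal estimates and the vanishing discount theorem of Sennott (1989) for average profit.

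Later work has mainly widened the model. Chen and Simchi-Levi (2004a, b) admit fixed order costs, as do Huh and Janakiraman (2008), who derive the ordering rule in stationary models from a condition on the one-period profit. Feng et al. (2014) and Bensoussan et al. (2019) admit other demand functions. The shortest earlier argument we know is the textbook one for a finite horizon with arbitrary price changes (see Simchi-Levi et al. 2014). For that one case our outline is the same, and the saving is (i). The larger saving is that the same induction, with one limit and one bound, also disposes of the other five cases.

Several ingredients are borrowed. The convexity induction is that of FH. The exchange is the argument underlying the theorems of Topkis (1978). The reallocation of order costs and the resulting myopic base stock levels go back to Veinott (1965); see also Sobel (1981). Summing shortfalls in an undiscounted problem is the device of Ramsey (1928) and Gale (1967). The nested compact sets in Lemma 4 are standard (Bertsekas and Shreve 1978). Our contribution is the reduction (i)–(iii), including the bound (12). No result of these works is invoked in the proofs.

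Section 1 sets up the model. Sections 2, 3 and 4 treat the finite horizon, discounted and average profit problems. The Appendix recovers some side statements of FH.

## 1. THE BASIC MODEL

Periods are indexed by the number $t$ that remain, and $0<\alpha\le 1$ is the discount factor. In period $t$ the firm raises its inventory from $x$ to $y\ge x$ at unit cost $c_t\ge0$ and selects a price $p\in[p_{\min},p_{\max}]$. Demand is $D_t(p)=d_t(p,\epsilon_t)$, with independent $\epsilon_t$, and shortages are backlogged. The period's profit is
$$\alpha pD_t(p)-c_t(y-x)-h_t(y-D_t(p)).$$
Final inventory is valued at $c_0\ge 0$ per unit; in FH, $c_0=0$. Policies may depend on the whole history. Put
$$\mu_t(p)=\mathsf ED_t(p),\qquad G_t(y,p)=\mathsf Eh_t(y-D_t(p)).$$

**Assumption 1.** *$d_t(\cdot,\epsilon_t)$ is nonnegative, nonincreasing, concave and continuous, and $\mu_t$ is finite and strictly decreasing.*

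**Assumption 2.** *$h_t$ is convex, and $G_t$ is finite and jointly convex.*

**Assumption 3.** *For each $p$, both $c_ty+G_t(y,p)$ and $(c_t-\alpha c_{t-1})y+G_t(y,p)$ tend to $\infty$ as $|y|\to\infty$.*

These follow from the assumptions of FH. In Assumption 3 they require the first limit at $-\infty$ and the second at $+\infty$, which suffices because the two functions differ by $\alpha c_{t-1}y$. Continuity, which they use tacitly, is no restriction (see the Appendix).

As in FH, the price must be at least $c_{t-1}$. It thus lies in an interval $I_t=[a_t,b]$, assumed nonempty, with $b=p_{\max}$ and $a_t=\max(p_{\min},c_{t-1})$. Under markdowns we take $a_t=\max(p_{\min},c_0,\dots,c_{t-1})$, since a lower price would leave some later period without an admissible one.

The state is $(x,q)$, where $q\in I_t$ is a cap on the current price. A decision $(y,p)$ is *feasible* if $y\ge x$ and $a_t\le p\le q$. The next cap is
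$$\kappa(p)=b\ \text{ (bi-directional price changes)},\qquad \kappa(p)=p\ \text{ (markdowns only)}.$$
Write $\vee$ and $\wedge$ for maximum and minimum. A *base stock list price rule* with list price $p^*$ selects
$$y=x\vee S(q),\qquad p=q\wedge P(x),\tag{1}$$
where $S$ and $P$ are nonincreasing, $S(q)=S(q\wedge p^*)$, and the price selected is $q\wedge p^*$ whenever $x\le S(q)$. Its base stock level is $y^*=S(b)$.

Charging each period for its opening inventory and crediting it for its closing inventory gives the expected *margin*
$$g_t(y,p)=\alpha(p-c_{t-1})\mu_t(p)-(c_t-\alpha c_{t-1})y-G_t(y,p).$$
Let $\gamma_t$ be its supremum on $\mathbb R\times I_t$. The *regret* is $\ell_t=\gamma_t-g_t$.

Call a function $F$ on such a strip *regular* if it is finite, nonnegative, lower semicontinuous, convex and supermodular. Supermodularity means that the increments $F(y+\delta,p)-F(y,p)$, $\delta\ge0$, are nondecreasing in $p$. By convexity they are nondecreasing in $y$ as well. Call $F$ *strictly regular* if, in addition, its level sets $\{F\le\lambda\}$ are compact and it is the sum of a convex function and a strictly convex function of $p$.

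**Lemma 1.** *Under Assumptions 1–3, $\gamma_t$ is finite and attained, and $\ell_t$ is continuous and strictly regular.*

*Proof.* Let $r(p)=(p-c_{t-1})\mu_t(p)$. For $p<p'$ in $I_t$, concavity of $\mu_t$ gives
$$r\Big(\frac{p+p'}2\Big)-\frac{r(p)+r(p')}2\ \ge\ \frac{(p'-p)(\mu_t(p)-\mu_t(p'))}4\ >\ 0 .$$
So $-g_t$ is a convex function plus the strictly convex function $-\alpha r$. It is supermodular because $h_t$ has nondecreasing increments and $y-D_t(p)$ is nondecreasing in $p$. It is continuous by dominated convergence, since for $y\in[y_1,y_2]$ the convex function $h_t$ is evaluated between $y_1-D_t(a_t)$ and $y_2$. Its level sets are therefore closed and convex. An unbounded one would contain a half-line with constant $p$, contrary to Assumption 3. □

## 2. THE FINITE HORIZON PROBLEM

Write the maximum expected profit over $t$ periods as
$$v_t(x,q)=c_tx+C_t-U_t(x,q),\qquad C_t=\gamma_t+\alpha C_{t-1},\quad C_0=0.$$
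The dynamic programming recursion becomes $U_0=0$ and
$$L_t(y,p)=\ell_t(y,p)+\alpha\,\mathsf EU_{t-1}\big(y-D_t(p),\kappa(p)\big),\tag{2}$$
$$U_t(x,q)=\min\{L_t(y,p):\ y\ge x,\ a_t\le p\le q\}.\tag{3}$$
The functions studied by FH are $J_t=C_t-L_t$ and $V_t=C_t-U_t$. We need one lemma for each equation.

**Lemma 2.** *Under Assumptions 1–3, if $U_{t-1}$ is regular and nondecreasing in $x$, then $L_t$ is strictly regular and*
$$\ell_t(y,p)\le L_t(y,p)\le \ell_t(y,p)+\alpha U_{t-1}(y,\kappa(p)).\tag{4}$$

*Proof.* As demand is nonnegative, the integrand in (2) lies between $0$ and $U_{t-1}(y,\kappa(p))$. This gives (4) and finiteness.

For fixed $\epsilon_t$ the integrand is lower semicontinuous in $(y,p)$. It is convex, because $y-D_t(p)$ is convex, $\kappa$ is affine, and $U_{t-1}$ is convex and nondecreasing in $x$. It is supermodular, because its increments in $y$ are those of $U_{t-1}$ at a point whose two coordinates are nondecreasing in $p$. Expectation preserves these three properties, the first by Fatou's lemma. Adding $\ell_t$ supplies the strictly convex term and makes the level sets compact. □

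**Lemma 3.** *Let $L$ be strictly regular on $\mathbb R\times[a,b]$, and let $U(x,q)=\min\{L(y,p):y\ge x,\ a\le p\le q\}$.*

(a) *$U$ is regular, nondecreasing in $x$ and nonincreasing in $q$.*

(b) *The optimal price is unique in each state, and a base stock list price rule attains the minimum. Here $(y^*,p^*)$ is the minimizer of $L$ with the largest $y$, and $S(q)$ is the largest minimizer of $L(\cdot,q\wedge p^*)$.*

*Proof.* All minima below are attained, by compactness of the level sets. Two minimizers of $L$ over a convex set have the same price, since otherwise their midpoint would be better.

The monotonicity of $U$ is clear. It is convex because an average of feasible decisions is feasible in the averaged state. It is lower semicontinuous because $\{U\le\lambda\}$ is, within the strip, the sum of the compact set $\{L\le\lambda\}$ and the closed quadrant $(-\infty,0]\times[0,\infty)$.

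*The rule.* Let $S(q)$ be the largest minimizer of $y\mapsto\min_{p\le q}L(y,p)$, and let $P(x)$ be the minimizer of $p\mapsto\min_{y\ge x}L(y,p)$. Both functions are convex. The first is thus minimized over $y\ge x$ at $x\vee S(q)$, and the second over $p\le q$ at $q\wedge P(x)$. Since the optimal price is unique, the pair (1) is optimal.

Likewise, $p\mapsto\min_yL(y,p)$ is convex with minimizer $p^*$, so every minimizer of $L$ on $\{p\le q\}$ has price $q\wedge p^*$. Hence $S(q)$ is the largest minimizer of $L(\cdot,q\wedge p^*)$, and $q\wedge p^*$ is the optimal price when $x\le S(q)$.

*The exchange.* Let $x\le x'$ and $q\le q'$, and let $(y,p)$ and $(y',p')$ be the decisions (1) in the states $(x,q)$ and $(x',q')$. Pair the lower inventory with the higher price, and vice versa. The new decisions are feasible in $(x,q')$ and $(x',q)$, so
$$\begin{aligned}U(x,q')+U(x',q)&\le L(y\wedge y',p\vee p')+L(y\vee y',p\wedge p')\\&\le L(y,p)+L(y',p')=U(x,q)+U(x',q').\end{aligned}\tag{5}$$
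The second inequality is either an identity or the supermodularity of $L$. Thus $U$ is supermodular.

If $q=q'$ or $x=x'$, the two ends of (5) coincide, so the new decisions are optimal too. Taking $q=q'=b$ gives $P(x)\vee P(x')=P(x)$, by uniqueness of the price. Taking $x=x'\le S(q)\wedge S(q')$ gives $S(q)\vee S(q')=S(q)$, by maximality of $S(q)$. So $P$ and $S$ are nonincreasing. □

**Theorem 1.** *Let Assumptions 1–3 hold, with bi-directional price changes or with markdowns only. For every $t\ge1$:*

(a) *$J_t$ and $V_t$ are finite, jointly concave and submodular, and $V_t$ is nonincreasing in $x$ and nondecreasing in $q$.*

(b) *$J_t$ has a lexicographically largest maximizer $(y_t^*,p_t^*)$. A base stock list price rule with these parameters is optimal in period $t$, and $S_t(q)$ is the largest maximizer of $J_t(\cdot,q\wedge p_t^*)$.*

(c) *If $G_s(y,p)=O(|y|^\rho)$ for all $s\le t$, where $\rho\ge1$, then $J_t=O(|y|^\rho)$ and $V_t=O(|x|^\rho)$.*

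*Proof.* For (a) and (b), start from $U_0=0$ and apply Lemmas 2 and 3 in turn. The rules (1) are Borel, so they form an optimal policy. For (c), iterating (4) and $U_s\le L_s$ gives
$$0\le U_t(y,p)\le L_t(y,p)\le\ell_t(y,p)+\sum_{s<t}\ell_s(y,\kappa(p)).\qquad\square$$

### 2.1. Bi-directional Price Changes

Here the cap is always $b$. If $x\le y_t^*$, the rule orders up to $y_t^*$ and charges $p_t^*$. Otherwise it orders nothing and charges $P_t(x)\le p_t^*$, which is nonincreasing in $x$. Theorem 1 thus contains Theorems 1 and 2 of FH.

### 2.2. The Model with Markdowns

Here $q$ is the previous price. If $q\ge p_t^*$, the rule has the form just described. If $q<p_t^*$ and $x\le S_t(q)$, it orders up to $S_t(q)$ and keeps the price $q$. If $q<p_t^*$ and $x>S_t(q)$, it orders nothing and charges $q\wedge P_t(x)$. This gives Theorems 3 and 4 of FH, where we read their part 3(c) as monotonicity of the price in the inventory for a given previous price.

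## 3. THE INFINITE HORIZON DISCOUNTED PROBLEM

From now on the data are stationary, and we drop their subscripts. Let $U_n,L_n$ be generated by (2)–(3) with $c_0=c$, and put $A_n=1+\alpha+\dots+\alpha^{n-1}$. Since $U_0=0\le U_1$ and the recursion is monotone, $U_n$ and $L_n$ increase to limits $U$ and $L$.

A decision can always be repeated in the next period. In particular $U_{n-1}(y,\kappa(p))\le L_{n-1}(y,p)$, and (4) yields
$$\ell\le L_n\le A_n\,\ell .\tag{6}$$

Let $\Pi_N$ be a policy's expected discounted profit over the first $N$ periods, with no value assigned to final inventory. A policy is optimal if $\Pi_N$ converges to a limit at least as large as the upper limit under any other policy. For the average profit criterion, take $\alpha=1$ and replace $\Pi_N$ by $\Pi_N/N$. The next lemma serves both criteria.

**Lemma 4.** *Let Assumptions 1–3 hold with stationary data and $\alpha\le1$, and suppose $U$ is finite.*

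(a) *$U$ and $L$ satisfy (2)–(3) without subscripts. The function $L$ is strictly regular, and its minimizers are the maximizers of $g$.*

(b) *For each initial state $(x,q)$ there is a constant $K$ such that, for all $N$, every policy satisfies*
$$\Pi_{N+1}\le cx+\gamma A_N-U_N(x,q)+K\alpha^N,\tag{7}$$
*and every policy that always minimizes $L$ over the feasible decisions satisfies*
$$\Pi_{N+1}\ge cx+\gamma A_N-U(x,q)-K\alpha^N.\tag{8}$$

*Proof.* (a) As a finite increasing limit, $U$ inherits regularity and monotonicity from $U_n$. Monotone convergence gives (2), so $L$ is strictly regular by Lemma 2.

Fix $(x,q)$. Every feasible decision has $L\ge U(x,q)$. The feasible decisions with $L_n\le U(x,q)$ form a decreasing sequence of nonempty compact sets, and a common point has $L\le U(x,q)$. This proves (3). By (6), $L$ and $\ell$ have the same zeros, which are the maximizers of $g$.

(b) Number the decisions forward as $(y_0,p_0),\dots,(y_N,p_N)$. Let $f(y,p)=\alpha p\mu(p)-cy-G(y,p)$ be the margin of a last period with $c_0=0$. By Lemma 1 it is continuous and bounded above. Regrouping the order costs gives
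$$\Pi_{N+1}=cx+\gamma A_N-\sum_{n<N}\alpha^n\,\mathsf E\ell(y_n,p_n)+\alpha^N\,\mathsf Ef(y_N,p_N).\tag{9}$$
The sum is at least the minimum $N$-period regret $U_N(x,q)$, which proves (7).

For a minimizing policy, iterating (2)–(3) and using $U\ge0$ shows that the sum is at most $U(x,q)$. Moreover, $L(y_n,p_n)$ never increases, because the previous decision remains feasible. All decisions therefore lie in the compact set $\{L\le U(x,q)\}$, on which $f$ is bounded. This proves (8). □

**Theorem 2.** *Let Assumptions 1–3 hold with stationary data and $\alpha<1$, under either price regime.*

(a) *A stationary base stock list price policy is optimal. Its pair $(y^*,p^*)$ is the lexicographically largest maximizer of $g$.*

(b) *The maximum profit is $v^*=cx+\gamma/(1-\alpha)-U$. It is concave, solves the optimality equation, and is the limit of the finite horizon values for $c_0=0$ and for $c_0=c$. The function $J^*=\gamma/(1-\alpha)-L$ is concave and submodular.*

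(c) *If $G=O(|y|^\rho)$ with $\rho\ge1$, then $v^*=O(|x|^\rho)$.*

*Proof.* By (6), $0\le U\le L\le\ell/(1-\alpha)$, so Lemma 4 applies and $U$ grows no faster than $\ell$. The right sides of (7) and (8) both tend to $v^*$. Lemma 3, applied to $L$, provides a minimizing rule of the required form. □

## 4. THE AVERAGE PROFIT CRITERION

Now $\alpha=1$, so $g(y,p)=(p-c)\mu(p)-G(y,p)$. Let $(y^*,p^*)$ be its lexicographically largest maximizer and $\gamma$ its maximum.

### 4.1. Bi-directional Price Changes

We omit the cap $q=b$ from the notation. The condition $\mu(a)>0$ below follows from Assumption 1 whenever $a<b$.

**Theorem 3.** *Let Assumptions 1–3 hold with stationary data, $\alpha=1$ and bi-directional price changes, and let $\mu(a)>0$.*

(a) *$U$ is finite, and $w(x)=cx-U(x)$ solves*
$$w(x)+\gamma=\max_{y\ge x,\ a\le p\le b}\big\{p\mu(p)-c(y-x)-G(y,p)+\mathsf Ew(y-D(p))\big\}.\tag{10}$$
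*If $G=O(|y|^\rho)$ with $\rho\ge1$, then $w=O(|x|^{\rho+1})$.*

(b) *The maximum average profit is $\gamma$ from every initial inventory. It is earned by every policy that attains the maximum in (10), among them a base stock list price policy with parameters $(y^*,p^*)$.*

*Proof.* By (6), $U_n$ vanishes on $(-\infty,y^*]$. For $x>y^*$ let
$$\theta(x)=\mathsf E\min\Big\{1,\frac{D(a)}{x-y^*}\Big\}\ \ge\ \frac{\mathsf E\min\{1,D(a)\}}{1\vee(x-y^*)}\ >\ 0.\tag{11}$$
The convex function $U_n$ lies below its chord on $[y^*,x]$, so $\mathsf EU_n(x-D(a))\le(1-\theta(x))U_n(x)$. Using the decision $(x,a)$, we get
$$U_n(x)\le U_{n+1}(x)\le\ell(x,a)+(1-\theta(x))U_n(x),\qquad\text{hence}\qquad U_n(x)\le\frac{\ell(x,a)}{\theta(x)}.\tag{12}$$
Thus $U$ is finite and has the stated growth. By (4) it is finite for caps $q<b$ as well, so Lemma 4 applies. Equation (10) restates (2)–(3). Part (b) follows on dividing (7) and (8) by $N$ and applying Lemma 3 to $L$. □

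### 4.2. The Model with Markdowns

**Theorem 4.** *Let Assumptions 1–3 hold with stationary data, $\alpha=1$ and markdowns only. Given the initial cap $q$, let $p'=q\wedge p^*$, and let $y'$ be the largest minimizer of $G(\cdot,p')$. If $\mu(p')>0$, then always charging $p'$ and ordering up to $y'$ maximizes average profit.*

*Proof.* Every markdown policy is a bi-directional policy for the price interval $[a,q]$. By Theorem 3 its average profit is at most $\max_{p\le q}\max_yg(y,p)$, which equals $g(y',p')$ by concavity. By Theorem 3 for the one-point price interval $\{p'\}$, the stated policy earns this amount. □

The condition $\mu(p')>0$ can fail only if $p'=b$. FH do not list it in their Theorem 8, but some such condition is needed: at a price with no demand, excess stock is held forever.

## APPENDIX

Nothing below is used in the proofs of Theorems 1–4.

**Continuity of demand.** A concave nonincreasing function on $[p_{\min},b]$ can be discontinuous only through a downward jump at $b$. By Assumptions 2 and 3, $h_t$ is strictly decreasing on some left half-line. If demand jumped with positive probability, then for $y$ in that half-line $G_t(y,\cdot)$ would jump down at $b$, contradicting convexity. So continuity holds almost surely under the other assumptions.

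**Long horizons.** In the setting of Theorem 2, take $c_0=0$ and $t\ge2$. Start with cap $b$ and an inventory below $y_t^*\wedge y^*$. Comparing in (9) the optimal $t$-period policy with the policy that repeats $(y^*,p^*)$ gives
$$\ell(y_t^*,p_t^*)\le\alpha^{t-1}\big(\max f-f(y^*,p^*)\big).$$
Hence the pairs $(y_t^*,p_t^*)$ are bounded, and their limit points maximize $g$ and $J^*$. Also $J_t\to J^*$ by Theorem 2(b) and bounded convergence, because $V_{t-1}(y-D(p),\kappa(p))$ lies between $V_{t-1}(y,\kappa(p))$ and $C_{t-1}$.

**The sign of $w$.** In Theorem 3, Jensen's inequality gives $U(x)-U(x-\mu(a))\ge U_1(x)$, which tends to $\infty$ with $x$. The slope of $U$ is therefore unbounded, and $w$ is bounded above. Subtracting a constant yields a nonpositive solution of (10).

**Discount factors near one.** Let Assumptions 1–3 hold with stationary data and $\alpha=1$. They then hold for all $\alpha$, which we show as a superscript. Since $g^\alpha=\alpha g^1+(1-\alpha)g^0$, where $g^0=-cy-G$, every maximizer of $g^\alpha$ lies in the compact set
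$$\{\,g^0\vee g^1\ge(g^0\wedge g^1)(0,b)\,\}.$$
So the base stock levels are bounded in $\alpha$, and $\gamma^\alpha\to\gamma^1$ as $\alpha\to1$.

In the setting of Theorem 3, the bound (12) holds for every $\alpha\le1$. The convex functions $U^\alpha$ are thus locally bounded uniformly in $\alpha$, and they vanish on a common left half-line. In particular, Theorem 2(b) gives $(1-\alpha)v^{*\alpha}(x)\to\gamma^1$.

Choose a sequence $\alpha\uparrow1$ along which the base stock levels converge and $U^\alpha$ converges, uniformly on left half-lines, to some $W$. Then $L^\alpha$ converges uniformly on compact sets to $M(y,p)=\ell^1(y,p)+\mathsf EW(y-D(p))$, which is strictly regular by Lemma 2. At each $x$, every limit point of the discounted decisions minimizes $M$ over $y\ge x$, with value $W(x)$. The minimizing price is unique, so the discounted rules converge to a base stock list price rule. The proof of (8) applies with $(W,M)$ in place of $(U,L)$ and shows that this rule maximizes average profit.

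## REFERENCES

Bensoussan, A., Y. Xie, H. Yan. 2019. Joint inventory-pricing optimization with general demands: an alternative approach for concavity preservation. *Production Oper. Management* **28** 2390–2404.

Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

Chen, X., D. Simchi-Levi. 2004a. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the finite horizon case. *Oper. Res.* **52** 887–896.

——, ——. 2004b. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the infinite horizon case. *Math. Oper. Res.* **29** 698–723.

Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Oper. Res.* **47** 454–475.

Feng, Q., S. Luo, D. Zhang. 2014. Dynamic inventory-pricing control under backorder: demand estimation and policy optimization. *Manufacturing Service Oper. Management* **16** 149–160.

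Gale, D. 1967. On optimal development in a multi-sector economy. *Rev. Econom. Studies* **34** 1–18.

Huh, W. T., G. Janakiraman. 2008. (s, S) optimality in joint inventory-pricing control: an alternate approach. *Oper. Res.* **56** 783–790.

Porteus, E. L. 1990. Stochastic inventory theory. D. P. Heyman, M. J. Sobel, eds. *Handbooks in OR and MS, Vol. 2*. Elsevier, Amsterdam.

Ramsey, F. P. 1928. A mathematical theory of saving. *Econom. J.* **38** 543–559.

Sennott, L. I. 1989. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. *Oper. Res.* **37** 626–633.

Simchi-Levi, D., X. Chen, J. Bramel. 2014. *The Logic of Logistics*, 3rd ed. Springer, New York.

Sobel, M. J. 1981. Myopic solutions of Markov decision processes and stochastic games. *Oper. Res.* **29** 995–1009.

Thowsen, G. T. 1975. A dynamic, nonstationary inventory problem for a price/quantity setting firm. *Naval Res. Logist. Quart.* **22** 461–476.

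Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

Veinott, A. F., Jr. 1965. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Sci.* **12** 206–222.

Whitin, T. M. 1955. Inventory control and price theory. *Management Sci.* **2** 61–68.

Zabel, E. 1972. Multiperiod monopoly under uncertainty. *J. Econom. Theory* **5** 524–536.
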